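# On the Trade-off between Auxiliary Atoms and Rules in Normal Logic Programs under Supported Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under supported model semantics, normal logic programs can express the same model sets as abstract dialectical frameworks (ADFs). We determine what this equivalence costs for parity, which has a linear-size ADF. With $n$ original atoms, $k$ auxiliary atoms and $b=n/(k+1)$, the smallest program for parity has $n\cdot 2^{(1+o(1))b/\log b}$ rules as $b\to\infty$. Hence polynomial-size programs for parity require $\Theta(n/(\log n\log\log n))$ auxiliary atoms. The same order of auxiliary atoms suffices for every ADF in whose acceptance formulas each statement occurs a bounded number of times. No complexity-theoretic assumptions are used.

## 1 Introduction

Suppose that two knowledge representation languages are equally expressive. Can we then move freely from one to the other? A translation may make the knowledge base much larger. It may also avoid this by introducing new atoms, which enlarge the search space. How much of one resource must be spent to save the other?

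Strass (2014) proved that ADFs and normal logic programs under supported semantics both realise every model set without new atoms. Among his directions for further work were to admit a limited number of new atoms and to take representation size into account. We treat the two together. Our test case is the family of even-sized subsets of the vocabulary, whose three-atom instance he used to separate bipolar from general ADFs.

Both ends of the trade-off have been studied. Strass (2015) showed that the expressiveness hierarchy collapses with linearly many new atoms, and compared the succinctness of the languages. Without new atoms, parity has no polynomial-size program, since the completion of a program is a depth-three circuit (see Shen and Zhao 2014; Strass 2015). The depth-three bound of Paturi, Pudlák and Zane (1999) makes this $2^{\Omega(\sqrt n)}$ rules.

The closest result on the intermediate range concerns CNFs. Emdin, Kulikov, Mihajlin and Slezkin (2022) showed that with $k$ auxiliary variables and $b=n/(k+1)$, the smallest CNF encoding of parity has between $\Omega(2^b/b)$ and $4(k+1)2^b$ clauses. Their lower bound does not transfer to programs, and it turns out to be false for them. We prove that the optimal number of rules is

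$$n\cdot 2^{(1+o(1))\,b/\log b}\qquad (b\to\infty).$$

The formula covers the whole range from $k=0$ to $k=o(n)$. We also show that among ADFs with a bounded number of occurrences per statement, parity is a worst case up to a constant factor in the exponent.

The divisor $\log b$ comes from the support condition, which lets each true atom enforce an entire DNF. The main work is to show that support can achieve no more than this. Our tool is a sharp analogue, for conjunctions of linearly many DNFs, of the satisfiability coding lemma of Paturi, Pudlák and Zane.

After fixing notation, we construct small programs, prove the lower bound, and combine the two. We close with open questions.

## 2 Background

Throughout, $A$ is a vocabulary of $n$ atoms, and we identify subsets of $A$ with truth assignments. Logarithms and the Shannon entropy $H$ are binary, and $\ln$ is the natural logarithm.

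A *term* is a consistent, possibly empty, conjunction of literals. A DNF is a disjunction of terms. The *width* of a DNF or CNF is the largest number of literals in one of its terms or clauses. Two assignments are *neighbours* if they differ in exactly one atom.

### Logic Programs

A normal logic program $P$ is a finite set of rules $a\leftarrow B$, where $a$ is an atom and $B$ is a set of atoms and default-negated atoms. We read $B$ as a conjunction. The *supported models* of $P$ are the models of its completion (Clark 1978), which consists of the formulas

$$a\leftrightarrow\bigvee_{a\leftarrow B\in P}B$$

for all atoms $a$ of the vocabulary. They form the set $\mathit{su}(P)$.

**Definition 1.** A program $P$ *realises $X\subseteq 2^A$ with $k$ auxiliary atoms* if its vocabulary is $A\cup A'$ with $|A'|\le k$ and
$$X=\{M\cap A\mid M\in\mathit{su}(P)\}.$$

Our lower bounds hold for this liberal notion. In our constructions, each member of $X$ extends to exactly one supported model.

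### Abstract Dialectical Frameworks

An ADF $D$ (Brewka and Woltran 2010) assigns an acceptance formula $\varphi_a$ to each $a\in A$. We allow constants, negation and all binary connectives. The set $\mathit{su}(D)$ consists of the models of $\bigwedge_{a\in A}(a\leftrightarrow\varphi_a)$. We call $D$ *$c$-bounded* if each statement occurs at most $c$ times in all acceptance formulas together.

**Example 1.** Let $A=\{a_1,\dots,a_n\}$, and let $\mathit{Even}_n$ be the family of its even-sized subsets. This is the model set of the $2$-bounded ADF
$$\varphi_{a_1}=a_2\oplus\dots\oplus a_n,\qquad \varphi_{a_i}=a_i\quad(i\ge2).$$
We write $\rho(n,k)$ for the least number of rules in a program that realises $\mathit{Even}_n$ with $k$ auxiliary atoms.

### Coding of Models

Fix a nonempty set $S\subseteq\{0,1\}^n$ and an order of the variables. A variable is *forced* at $x\in S$ if all members of $S$ that agree with $x$ on the earlier variables also agree with $x$ on this one. A variable is *critical* for a model $x$ of a CNF if it carries the only true literal of some clause.

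The following is a form of the satisfiability coding lemma (Paturi, Pudlák and Zane 1999).

**Lemma 1.**

(a) *If $f(x)$ is the number of variables forced at $x$, then $\sum_{x\in S}2^{f(x)}=2^n$.*

(b) *Let $x$ be a random model, with any distribution, of a CNF of width at most $w$. The expected number of critical variables is at most $w(n-H(x))$.*

*Proof.* Generate a member of $S$ variable by variable, tossing a fair coin whenever the value is not forced. This produces $x$ with probability $2^{f(x)-n}$, which proves (a).

For (b), let $S$ be the model set of the CNF. By (a) and Gibbs' inequality, $H(x)\le n-\mathbb E f(x)$ for every order. A critical variable is forced whenever it comes last in a clause that makes it critical. In a random order this has probability at least $1/w$. ∎

## 3 Auxiliary Atoms versus Rules

Unless stated otherwise, asymptotic notation refers to $b\to\infty$ and is uniform in $n$ and $k$. The parameters $\varepsilon$ and $c$ are fixed.

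### Upper bounds

Programs can directly express two kinds of constraints:

- A *guard* $a\to\Gamma_a$, where $\Gamma_a$ is a DNF, becomes the rules $a\leftarrow a,T$ for the terms $T$ of $\Gamma_a$. Each atom has one guard, by default with $\Gamma_a$ the empty term.
- A *ban* $\neg T$, where the term $T$ contains a negative literal $\neg a$, becomes the single rule $a\leftarrow T$.

If $a$ is true, then among the rules with head $a$ only guard rules can have a true body. If $a$ is false, only ban rules can. So the supported models are exactly the assignments that satisfy all guards and bans.

A guard has no effect when its atom is false, so we cannot simply assign one DNF to each atom. Instead, the true atoms of a small group divide the DNFs among themselves according to their rank.

**Lemma 2.** *Let $\Phi=\Phi_1\wedge\dots\wedge\Phi_g$ be a conjunction of DNFs over $p$ atoms, each with at most $r$ terms. Choose $u\ge1$ disjoint groups of $h\ge g$ of these atoms. Then $\Phi$ is equivalent to a conjunction of*

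- *one guard with at most $2^hr$ terms for each atom in a group, and*
- *at most $2^{p-uh}(eh/g)^{gu}$ bans.*

*Proof.* Order each group. Consider an atom $a$ and an assignment $\pi$ to its group in which $a$ is the $j$-th true atom. Let $\Gamma_a$ be the disjunction, over all such $\pi$, of $\pi\wedge\Phi_{\min(j,g)}$, multiplied out.

In addition, ban every complete assignment that violates $\Phi$ and has fewer than $g$ true atoms in each group. Each such assignment contains a negative literal. Their number is as stated, since $\sum_{j<g}\binom hj\le(eh/g)^g$.

Every model of $\Phi$ satisfies these constraints. Now let an assignment violate $\Phi_j$. If some group has at least $g$ true atoms, the guard of its $j$-th true atom fails. Otherwise the assignment is banned. ∎

We use the lemma with
$$h=\lfloor b/\log^2b\rfloor,\qquad \ell=\lfloor\log b-4\log\log b\rfloor,\qquad g=2^{\ell-1}.$$
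Then $g=\Theta(b/\log^4b)$. Whenever $p=O(b)$ and $p-uh\le h+2$, we have $u=O(\log^2 b)$ and therefore
$$2^h=2^{o(b/\log b)},\qquad 2^{p-uh}(eh/g)^{gu}=2^{o(b/\log b)}.\tag{1}$$

The conjunctions of DNFs will come from the standard depth-three construction, which ranges over the possible values of a few intermediate results.

**Theorem 3.** *With $b=n/(k+1)\to\infty$, we have $\rho(n,k)\le n\cdot2^{(1+o(1))b/\log b}$.*

*Proof.* Partition $A$ into blocks $A_1,\dots,A_{k+1}$ of size $\lfloor b\rfloor$ or $\lceil b\rceil$. Introduce atoms $z_1,\dots,z_k$, and read $z_0$ and $z_{k+1}$ as false. As in the usual CNF encoding, it suffices to express
$$z_{i-1}\oplus z_i\oplus\bigoplus_{a\in A_i}a=0\qquad(1\le i\le k+1).$$

Split the at most $b+3$ atoms of one equation into $\ell$ nearly equal parts. For each of the $g$ vectors $y\in\{0,1\}^\ell$ of odd weight, let $\Phi_y$ say that the parity of some part differs from the corresponding entry of $y$. This is a DNF with at most $\ell\,2^{(b+3)/\ell}=2^{(1+o(1))b/\log b}$ terms. The equation is equivalent to $\bigwedge_y\Phi_y$.

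Apply Lemma 2 with as many groups as fit inside $A_i$. The blocks are disjoint, so no atom receives two guards. The bound follows from (1). ∎

At the cost of a constant factor in the exponent, the construction extends to all $c$-bounded ADFs.

**Theorem 4.** *For every $c$ there is a constant $C$ such that the following holds whenever $b=n/(k+1)$ is sufficiently large. The model set of every $c$-bounded ADF over $n$ statements is realised with $k$ auxiliary atoms by a program with at most $n\cdot2^{Cb/\log b}$ rules.*

*Proof.* A binary tree with $L$ leaves can be cut at fewer than $j$ inner nodes into pieces with at most $2\lceil L/j\rceil$ leaves each, where a cut node counts as a leaf of the piece above it. To see this, put $d=\lceil L/j\rceil$. While more than $2d$ leaves remain, replace a minimal subtree with more than $d$ leaves by a leaf. That subtree has at most $2d$ leaves, and the step reduces the number of leaves by at least $d$.

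After eliminating constants and absorbing negations, $\bigwedge_a(a\leftrightarrow\varphi_a)$ is a binary tree with at most $(c+1)n$ literals as leaves. Cut it with $j=k+1$ and name each cut node by an auxiliary atom. We obtain at most $k+1$ formulas: the top piece, and one equivalence defining each auxiliary atom. Each formula has $O(b)$ leaves, and each atom occurs in at most $c+2$ of them.

Let $\psi$ be one of these formulas. We distinguish two cases.

1. $\psi$ contains fewer than $h$ atoms. Guard each of them by the full DNF of $\psi$. Ban the all-false assignment to these atoms if it violates $\psi$.

2. $\psi$ contains at least $h$ atoms. Cut it with $j=\ell$. For each of the at most $g$ assignments $y$ to the cut nodes, evaluate all pieces using $y$ at their cut leaves. Let $\Phi_y$ say that some lower piece disagrees with its own entry in $y$, or that the top piece is true. This is a DNF with $2^{O(b/\log b)}$ terms.

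   If $y$ lists the correct values, then $\Phi_y$ has the value of $\psi$. Otherwise a lowest incorrect entry makes $\Phi_y$ true. Hence $\psi\equiv\bigwedge_y\Phi_y$. Repeat conjuncts until there are exactly $g$, and apply Lemma 2 with as many groups as fit.

Each atom has received at most $c+2$ guards with $2^{O(b/\log b)}$ terms each. Multiply them out into one guard. Together with (1), this gives the bound. ∎

### Isolated solutions of narrow systems

To prove that Theorem 3 is optimal, we abstract from the shape of a completion.

**Definition 2.** A *system* is a tuple $(E_0;E_1,\dots,E_m)$ of DNFs. A *solution* falsifies $E_0$ and satisfies $E_1,\dots,E_m$. It is *isolated* if none of its neighbours is a solution. The width of the system is the largest width of its DNFs.

For a program, $E_0$ will say that some rule is violated, and the other DNFs will say that true atoms are supported.

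**Theorem 5.** *For every $0<\varepsilon<1$ there is a $b_0$ with the following property. Let $b\ge b_0$ be real. If a system over $n\ge1$ variables has $m\le3n$ and at least $2^{n-n/b}$ isolated solutions, then its width exceeds $(1-\varepsilon)b/\log b$.*

The proof occupies this subsection. Flipping a variable of an isolated solution usually falsifies one of the DNFs $E_j$. We show that this tends to remain so when a few other variables are erased. Consequently many variables are forced, and Lemma 1(a) limits the number of solutions.

**Parameters.** Suppose there are counterexamples with arbitrarily large $b$. Let $V$ be the set of variables and $S$ the set of isolated solutions. Put
$$K=\frac nb,\quad w=\Big\lfloor\frac{(1-\varepsilon)b}{\log b}\Big\rfloor,\quad W=\Big(1-\frac\varepsilon2\Big)b,\quad\lambda=\frac{\varepsilon}{100},\quad q_0=\frac{\lambda(1-\lambda)}W.$$
Thus $|S|\ge2^{n-K}$, and the width is at most $w$.

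We may replace the system by several copies on disjoint variables, joining the copies of $E_0$ by disjunction. This preserves all assumptions with the same $b$, so we may assume $K\ge b$. Note that
$$wK=o(n),\qquad q_0w=o(1),\qquad q_0n\le2\lambda K.$$

**Survival.** For $x\in S$, let $U(x)$ be the set of variables $i$ such that flipping $i$ in $x$ falsifies some $E_j$ with $j\ge1$. Fix such an index $j(x,i)$. Every other variable is critical for the CNF $\neg E_0$. For uniform $x\in S$, Lemma 1(b) therefore gives
$$\mathbb E\,(n-|U(x)|)\le wK.\tag{2}$$

Given $x$ and a term $T$, let $T^+$ and $T^-$ be the sets of variables whose literals in $T$ are true and false at $x$, respectively. We say that $i$ *survives* a set $Y\subseteq V$ at $x$ if $i\in U(x)$ and every term $T$ of $E_{j(x,i)}$ satisfies
$$i\in T^+\quad\text{or}\quad T^-\not\subseteq Y\cup\{i\}.$$
Three facts follow directly from this definition.

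- Every $i\in U(x)$ survives $\emptyset$.
- If $i$ survives $Y$, it survives every subset of $Y\cup\{i\}$.
- If $i$ survives $Y$, then every solution that agrees with $x$ outside $Y\cup\{i\}$ also agrees with $x$ on $i$. Otherwise it would falsify all terms of $E_{j(x,i)}$.

A *history* is a sequence $\sigma=(v_1,\dots,v_r)$ of distinct variables, which we also treat as a set. Let $f(x,\sigma)$ count the positions $a$ such that $v_a$ survives $\{v_1,\dots,v_{a-1}\}$.

Order $V$ so that it ends with $v_r,\dots,v_1$. By the third fact, all counted variables are then forced. Lemma 1(a) gives $\mathbb E\,2^{f(x,\sigma)}\le2^K$ for uniform $x\in S$. By Jensen's inequality,
$$\mathbb E\,(1+\lambda)^{f(x,\sigma)}\le(1+\lambda)^K\le e^{\lambda K}\qquad\text{for every fixed }\sigma.\tag{3}$$
We will contradict (3).

**Witnesses.** Suppose that $I\subseteq Y$ and all members of $I$ survive $Y$. Let $N(x,I,Y)$ be the set of $v\notin Y$ such that some member of $I$ does not survive $Y\cup\{v\}$.

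Equivalently, $v$ has a *witness*: a pair $(i,T)$ with $i\in I$ and $T$ a term of $E_{j(x,i)}$ such that
$$i\notin T^+\quad\text{and}\quad T^-\setminus Y=\{v\}.$$
The witness is *clean* if $T^+\cap I=\emptyset$. Let $N^{\circ}(x,I,Y)$ be the set of variables with a clean witness.

The first lemma bounds the sizes of both sets.

**Lemma 6.** *Let $x\in S$ and $\Omega$ be jointly distributed finite random variables. Assume that $\Omega$ determines sets $I\subseteq Y\subseteq V$ and that all members of $I$ always survive $Y$ at $x$. Assume also that*
$$\Pr[x=\xi,\Omega=\omega]\le\nu(\omega)/|S|$$
*for all $\xi,\omega$, where $\nu\ge0$ and $\sum_\omega\nu(\omega)\le2^{3K}$. Then*

(a) $\mathbb E|N^\circ|\le w\,(\mathbb E|I|\log(2b)+9K)$,

(b) $\mathbb E|N|\le2w\,(\mathbb E|I|\log(4wb)+9K)$.

*Proof.* Let $p$ be the distribution of $\Omega$. By Jensen's inequality,
$$H(x\mid\Omega)\ge\log|S|-\mathbb E\log\frac{\nu(\Omega)}{p(\Omega)}\ge n-4K.$$

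Choose an independent uniformly random colouring $\chi:V\to\{1,\dots,\kappa\}$, and put
$$J=\{(j(x,i),\chi(i))\mid i\in I\}.$$
This is a subset of a fixed set of size $m\kappa$. Apply Gibbs' inequality with the distribution on subsets that is proportional to $(\kappa b)^{-|J|}$. We get
$$H(J)\le\mathbb E|J|\log(\kappa b)+m\kappa\log\Big(1+\frac1{\kappa b}\Big)\le\mathbb E|I|\log(\kappa b)+5K.$$
The restriction $x_I$ satisfies $H(x_I\mid\Omega)\le\mathbb E|I|$. Hence
$$n-H(x\mid\Omega,\chi,x_I,J)\le\mathbb E|I|\log(2\kappa b)+9K.\tag{4}$$

From $(\Omega,\chi,x_I,J)$ we construct a CNF of width at most $w$. Take each $(j,\gamma)\in J$ and each term $T$ of $E_j$ such that $T^+\cap I$ contains no variable of colour $\gamma$. Include the clause "some literal of $T$ on a variable outside $Y$ is false".

The assignment $x$ satisfies this clause. Indeed, some $i\in I$ has $(j(x,i),\chi(i))=(j,\gamma)$. This $i$ is not in $T^+$, and it survives $Y$. Applying Lemma 1(b) conditionally, the expected number of critical variables is at most $w$ times the right-hand side of (4).

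A variable with witness $(i,T)$ is critical whenever $T^+\cap I$ contains no variable of colour $\chi(i)$. For a clean witness this always holds, so $\kappa=1$ gives (a). For (b), fix one witness for each $v\in N$ before colouring, and take $\kappa=2w$. Since $i\notin T^+$ and $|T^+|\le w$, the condition holds with probability at least $1/2$. ∎

Only part (a) has the leading constant that we need. The next lemma shows that, under suitable weights, restricting to clean witnesses loses almost nothing. Its choice of a minimal witness resembles the minimum fragments of Park and Pham (2024).

Let $\mathcal G(x,\sigma)$ be the family of sets $I\subseteq V\setminus\sigma$ all of whose members survive $I\cup\sigma$. It contains $\emptyset$ and is closed under subsets.

**Lemma 7.** *For all $x\in S$, histories $\sigma$ and $q>0$,*
$$\sum_{I\in\mathcal G(x,\sigma)}q^{|I|}\,|N(x,I,I\cup\sigma)|\le(1+q)^w\sum_{I\in\mathcal G(x,\sigma)}q^{|I|}\,|N^\circ(x,I,I\cup\sigma)|.$$

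*Proof.* We compare the contributions of a fixed variable $v$. For every $I'\in\mathcal G(x,\sigma)$ for which $v$ has a clean witness, fix one and call its term $T_{I'}$.

Let $v$ have a witness for $I\in\mathcal G(x,\sigma)$. Choose a witness $(i,T)$ for which $\Delta=T^+\cap I$ is as small as possible, and put $I'=I\setminus\Delta$. Since $\Delta$ contains neither $i$ nor any member of $T^-$, the pair $(i,T)$ is a clean witness for $I'$.

The fixed clean witness for $I'$ is also a witness for $I$, because $I'\subseteq I$ and $v\notin I$. It satisfies $T_{I'}^+\cap I\subseteq\Delta$, and minimality forces equality. Thus $I=I'\cup\Delta$ with $\Delta\subseteq T_{I'}^+$. The sets $I$ that lead to a given $I'$ therefore have total weight at most $q^{|I'|}(1+q)^w$. ∎

**A potential function.** Let every variable arrive at an independent, exponentially distributed time of rate $1$. Let $\sigma_s$ list the variables that have arrived by time $s$, in order of arrival. Choose $x\in S$ uniformly and independently. Define
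$$F(x,\sigma,q)=(1+\lambda)^{f(x,\sigma)}\sum_{I\in\mathcal G(x,\sigma)}q^{|I|}$$
and
$$q_s=q_0-\lambda^2s,\qquad Z(s)=\mathbb E\,F(x,\sigma_s,q_s)\qquad\text{for }0\le s\le s_1:=q_0/\lambda^2.$$
We have $s_1\le1/(\lambda W)$, and $Z(s)\ge1$ because of the summand $I=\emptyset$. At time $s_1$ only that summand remains, so (3) gives
$$\ln Z(s_1)\le\lambda K.\tag{5}$$
We show that $\ln Z$ starts well above this value and hardly decreases.

**Lemma 8.** $\ln Z(0)\ge(1-18\lambda)\,q_0n-o(K)$.

*Proof.* Put $\eta=18\lambda$ and $t=\lfloor(1-\eta)q_0n\rfloor=\Theta(K)$. Given $x$, write $\mathcal G$ for the family belonging to the empty history. For $I\in\mathcal G$, let
$$N(I)=N(x,I,I),\qquad C(I)=\{i\notin I\mid I\cup\{i\}\in\mathcal G\}.$$
These two sets are disjoint. Also $C(\emptyset)=U(x)$ and $N(\emptyset)=\emptyset$.

Choose $x$ uniformly and start with $I=\emptyset$. While $|I|<t$ and $|C(I)|\ge(1-\eta)n$, add a uniformly random member of $C(I)$ to $I$. Given $x$, the probability of ending in a particular set $I$ is at most
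$$\frac{|I|!}{((1-\eta)n)^{|I|}}\le q_0^{|I|}.\tag{6}$$

Since $\sum_Iq_0^{|I|}\le e^{q_0n}\le2^{3K}$, Lemma 6(b) applies to the final set, with $\Omega=Y=I$. For large $b$ we have $w\log(4wb)\le2W$. As $t\le\lambda n/W$, we obtain
$$\mathbb E|N(I)|\le4\lambda n+o(n).\tag{7}$$

Now consider one step, from $I$ to $I'=I\cup\{i\}$. We have $N(I)\subseteq N(I')$. Form a directed graph on $C(I)$ with an arc $u\to v$ whenever $u\ne v$ and $u$ does not survive $I\cup\{v\}$. Then:

- every member of $C(I)\setminus C(I')$ other than $i$ is an in-neighbour of $i$ or belongs to $N(I')\setminus N(I)$;
- every out-neighbour of $i$ belongs to $N(I')\setminus N(I)$.

A uniformly random vertex has equal expected in-degree and out-degree. Conditionally on the process so far, therefore,
$$\mathbb E\big(|C(I)|-|C(I')|\big)\le1+2\,\mathbb E\big(|N(I')|-|N(I)|\big).$$
Sum this over the at most $t$ steps. By (2) and (7), for large $b$ the final set satisfies
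$$\mathbb E\,(n-|C(I)|)\le wK+t+8\lambda n+o(n)\le9\lambda n.$$

Stopping before size $t$ requires $n-|C(I)|>18\lambda n$. By Markov's inequality, size $t$ is reached with probability at least $1/2$. By the left-hand bound in (6), the expected number of $t$-element sets in $\mathcal G$ is then at least $((1-\eta)n)^t/(2\,t!)$. Hence
$$Z(0)\ge\frac{t^t}{2\,t!}=e^{t-O(\log t)}.$$
Since $K\to\infty$, the claim follows. ∎

**Lemma 9.** $\ln Z(s_1)\ge\ln Z(0)-o(K)$.

*Proof.* Fix $s<s_1$ and write $q=q_s$. Define a distribution on the triples $(x,\sigma,I)$ with $I\in\mathcal G(x,\sigma)$ by
$$\mu(x,\sigma,I)=\frac{\Pr[\sigma_s=\sigma]\,(1+\lambda)^{f(x,\sigma)}\,q^{|I|}}{|S|\,Z(s)}.$$
Abbreviate $N=N(x,I,I\cup\sigma)$.

Consider the arrival of a variable $v\notin\sigma$. The family $\mathcal G(x,\sigma v)$ consists of those $I\in\mathcal G(x,\sigma)$ with $v\notin I\cup N$. Moreover, suppose that $v\in I\in\mathcal G(x,\sigma)$. Then $I\setminus\{v\}\in\mathcal G(x,\sigma v)$, and $v$ survives $\sigma$, so $f$ increases by one. It follows that
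$$F(x,\sigma v,q)\ge(1+\lambda)^{f(x,\sigma)}\sum_{I\in\mathcal G(x,\sigma)}q^{|I|}\Big(\mathbf 1[v\notin I\cup N]+\frac\lambda q\,\mathbf 1[v\in I]\Big).$$

The history is a finite Markov chain in which each missing variable arrives at rate $1$. Thus
$$Z'(s)=\mathbb E\Big[\sum_{v\notin\sigma_s}\big(F(x,\sigma_sv,q)-F(x,\sigma_s,q)\big)-\lambda^2\frac{\partial F}{\partial q}(x,\sigma_s,q)\Big].$$
Combining the last two displays and using $q\le q_0$, we get
$$\frac{Z'(s)}{Z(s)}\ge\Big(\frac{\lambda-\lambda^2}q-1\Big)\mathbb E_\mu|I|-\mathbb E_\mu|N|\ge(W-1)\,\mathbb E_\mu|I|-\mathbb E_\mu|N|.\tag{8}$$

We apply Lemma 6 to $\mu$, with $\Omega=(\sigma,I)$, $Y=I\cup\sigma$ and
$$\nu(\sigma,I)=\Pr[\sigma_s=\sigma]\,(1+\lambda)^{|\sigma|}q^{|I|}.$$
This is permitted because $Z(s)\ge1$, $f(x,\sigma)\le|\sigma|$ and
$$\sum\nu\le(1+\lambda s)^n(1+q)^n\le e^{n/W+q_0n}\le e^{2.02K}\le2^{3K}.$$
Lemmas 7 and 6(a) now yield
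$$\mathbb E_\mu|N|\le(1+q)^w\,w\,\big(\mathbb E_\mu|I|\log(2b)+9K\big).$$

Here $(1+q)^w=1+o(1)$ uniformly in $s$, and $w\log(2b)=(1-\varepsilon+o(1))b$. For large $b$ the right-hand side is therefore at most $(W-1)\mathbb E_\mu|I|+10wK$. By (8), $(\ln Z)'(s)\ge-10wK$. Integrating, the total decrease is at most
$$10wKs_1\le\frac{10wK}{\lambda W}=O(K/\log b).\qquad∎$$

*Proof of Theorem 5.* Inequality (5) and Lemmas 8 and 9 give
$$\lambda K\ge\frac{(1-18\lambda)(1-\lambda)}{1-\varepsilon/2}\,\lambda K-o(K).$$
Since $\lambda=\varepsilon/100$, the fraction is a constant greater than $1$. For large $b$ this is a contradiction. ∎

### The lower bound for programs

Rule bodies can be arbitrarily long, whereas Theorem 5 is about width. Long bodies can be removed by fixing a small fraction of the atoms; this step is Lemma 13 in the Appendix. The resulting bound applies to every dense model set without neighbouring members.

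**Theorem 10.** *For every $0<\varepsilon<1$ there is a $b_0$ with the following property. Let $X\subseteq2^A$ contain no two neighbours, and let $|X|\ge2^{n-\delta}$ with $\delta\ge1$. If $b=n/(k+\delta)\ge b_0$, then every program that realises $X$ with $k$ auxiliary atoms has at least $n\cdot2^{(1-\varepsilon)b/\log b}$ rules.*

*Proof.* Suppose that $P$ realises $X$ with fewer rules. Its supported models are the solutions of the system consisting of
$$E_0=\bigvee_{a\leftarrow B\in P}(B\wedge\neg a)\qquad\text{and}\qquad E_a=\neg a\vee\bigvee_{a\leftarrow B\in P}B\quad(a\in A\cup A'),$$
where inconsistent conjunctions are dropped. This system has $m\le n+k\le2n$. Its total number of terms is
$$r\le2|P|+2n\le4n\cdot2^{(1-\varepsilon)b/\log b}.$$

Put $K=k+\delta=n/b$. Some assignment to $A'$ is shared by at least $2^{n-K}$ supported models. Substitute it into the system. All remaining solutions belong to $X$, so they are isolated.

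Apply Lemma 13 with $w=\lfloor(1-\varepsilon/2)b/\log b\rfloor$. Its parameter is
$$K'=K+3r(w+1)2^{-w}=(1+o(1))K,$$
and so $wK'=o(n)$. We obtain a system of width at most $w$ over $n'=(1-o(1))n$ variables. It has $m\le3n'$ and at least $2^{n'-K'}$ isolated solutions.

Since $n'/K'=(1-o(1))b$, Theorem 5 with $\varepsilon/4$ in place of $\varepsilon$ gives $w>(1-\varepsilon/4-o(1))\,b/\log b$. For large $b$ this contradicts the choice of $w$. ∎

### Upper vs. lower bounds

Theorem 3 and the case $\delta=1$ of Theorem 10 combine to our main result.

**Theorem 11.** *Uniformly as $b=n/(k+1)\to\infty$,*
$$\rho(n,k)=n\cdot2^{(1+o(1))\,b/\log b}.$$
*In particular, $\rho(n,0)=2^{(1+o(1))n/\log n}$.*

We can also fix the size of the program and solve for the number of atoms.

**Corollary 12.** *Fix $\alpha>1$ and $c\ge2$, and let $n\to\infty$.*

(a) *The least $k$ with $\rho(n,k)\le n^\alpha$ is*
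$$(1+o(1))\,\frac{n}{(\alpha-1)\log n\,\log\log n}.$$

(b) *The least $k$ such that the model set of every $c$-bounded ADF over $n$ statements is realised with $k$ auxiliary atoms and at most $n^\alpha$ rules is $\Theta(n/(\log n\log\log n))$.*

*Proof.* If $b\sim\beta\log n\log\log n$ for a constant $\beta>0$, then $b/\log b\sim\beta\log n$. Theorem 11 then gives $\rho(n,k)=n^{1+\beta+o(1)}$. Since $\rho$ is non-increasing in $k$, part (a) follows by letting $\beta$ approach $\alpha-1$ from both sides.

In (b), the lower bound follows from (a) and Example 1. The upper bound follows from Theorem 4 with $\beta<(\alpha-1)/C$. ∎

Table 1 compares the three languages on parity.

| Language | Size without auxiliary atoms | Auxiliary atoms for size $n^\alpha$ |
|---|---|---|
| ADFs | $O(n)$ symbols | $0$ |
| Normal logic programs | $2^{(1+o(1))n/\log n}$ rules | $\Theta(n/(\log n\log\log n))$ |
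| CNFs | $2^{n-1}$ clauses | $\Theta(n/\log n)$ |

*Table 1: The cost of $\mathit{Even}_n$ for fixed $\alpha>1$. ADFs and programs are under supported semantics. The last row follows from Emdin et al. (2022).*

## 4 Discussion

Our results show how far the equal expressiveness of ADFs and logic programs under supported semantics can be made efficient. Even for $2$-bounded ADFs, a polynomial-size translation needs $\Omega(n/(\log n\log\log n))$ new atoms. For $c$-bounded ADFs, that many are enough.

Several questions remain. First, Theorem 4 depends on the occurrence bound. General ADFs inherit our lower bound but may need more atoms. Second, we have not determined the optimal constant $C$ in Theorem 4 as a function of $c$. Third, we have treated only supported semantics. Our constructions rely on self-supporting rules, which have no effect on stable models, so the trade-off for stable semantics needs a separate analysis.

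## Appendix

The following argument is in the spirit of the width reduction of Schuler (2005). It is adapted so that isolation is preserved.

**Lemma 13.** *Let a system over $n$ variables have $r$ terms in total and at least $2^{n-K}$ isolated solutions. Let $w\ge3$ be an integer, and put $K'=K+3r(w+1)2^{-w}$. Then there is a system of width at most $w$, with the same number of DNFs, that has $n'$ variables and at least $2^{n'-K'}$ isolated solutions, where $n-wK'\le n'\le n$.*

*Proof.* For each isolated solution $x$, scan the terms in a fixed order, starting with all variables unfixed. Suppose the current term has $u\ge w$ literals on unfixed variables and $x$ falsifies at most one of them. Then fix these $u$ variables to their values in $x$. In all other cases, skip the term.

The *transcript* $\tau$ of $x$ records, for each term, either the skip or which of the $u+1$ possible patterns was fixed. It determines the fixed variables and their values. Let $d(\tau)$ be the number of fixed variables.

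Put $\beta=1-1/w$. The quantity $(u+1)2^{-\beta u}$ decreases for $u\ge w$. Summing over the choices term by term, we find
$$\sum_\tau2^{-\beta d(\tau)}\le\big(1+(w+1)2^{1-w}\big)^r\le2^{K'-K}.$$
Hence some transcript, with $d=d(\tau)$, is shared by a set $S_\tau$ of isolated solutions with
$$|S_\tau|\ge2^{n-K'-\beta d}=2^{(n-d)-K'+d/w}.$$
Since also $|S_\tau|\le2^{n-d}$, we have $d\le wK'$.

Delete every term that still has at least $w$ unfixed variables at the end of this transcript. Such a term was skipped although it had at least $w$ unfixed variables when it was scanned. So every $x\in S_\tau$ falsifies at least two of its literals, and the term is false at $x$ and at all neighbours of $x$. The members of $S_\tau$ therefore remain isolated solutions after the deletion. Substituting the fixed values gives the required system, with $n'=n-d$. ∎
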